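# Black Box Hamiltonian Learning Without Locality or Known Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a sparsely interacting Hamiltonian whose terms are unknown and may act on any number of qubits. The learner can only prepare product states, let them evolve, and measure single qubits. For $r$ terms and an interaction graph of degree $\mathscr D$, we recover every Pauli coefficient to error $\epsilon$ with $\widetilde O(\mathscr D^2\epsilon^{-2}\log r)$ queries, independently of the weight of the terms and the number of qubits. Earlier protocols for unknown terms have a cost that is exponential in the weight or polynomial in $r$. In terms of the local interaction strength, our query complexity is optimal up to polylogarithmic factors. The classical processing is quasi-polynomial, and becomes polynomial if the exponent $2$ is raised to any $2+\gamma$. We prove that this trade-off is unavoidable for statistical query algorithms that use short evolutions.

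## I. Introduction

A many-body Hamiltonian has an extensive number of parameters, yet it can often be learned from logarithmically many experiments. The reason is that a short evolution probes all parts of the system in parallel. Gu, Cincio and Coles (2022) give such a protocol for *sparsely interacting* Hamiltonians, in which each Pauli term overlaps at most $\mathscr D$ others. Their definition does not limit the weight $k$ of a term, and their query complexity does not depend on $k$. They achieve this by using the list of terms to design their input states. Protocols that lack this list pay a factor $e^{\Theta(k)}$.

In this work, we ask whether the list is needed. *Is sparsity of the interaction graph alone enough to learn a Hamiltonian from logarithmically many experiments?*

We treat the system as a black box. In one **query**, we prepare a product of single-qubit Pauli eigenstates, apply $U(t)=e^{-iHt}$ for a time $t\ge0$, and measure each qubit in a Pauli basis. There are no ancillas and no gates during the evolution.

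A term reveals itself by occasionally flipping its qubits. In a large system, however, many other terms act in the same shot, and the outcome does not say which flips belong together. Our approach is to intersect the flip patterns of several shots. If a given term acted in all of them, its pattern survives, while the contribution of the other terms shrinks geometrically. We will show that this remains true for coherent dynamics, provided a set of qubits is measured by the strength of the interactions that touch it.

## II. Preliminaries

Write $\theta_P=2^{-n}\operatorname{Tr}(PH)$ for the coefficient of an $n$-qubit Pauli string $P$. Let $x(P)$ be the set of qubits on which $P$ is $\sigma_x$ or $\sigma_y$, and $z(P)$ the set on which it is $\sigma_z$ or $\sigma_y$. These two sets determine $P$.

**Definition 1** (Load and sparsity). Let $H=\sum_a h_a$, where $h_a$ is any Hermitian operator on a nonempty set of qubits $S_a$, and let $w_a=\|h_a\|$. The *load* of a set $W\subseteq[n]$ is
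$$\mu(W)=\sum_{a:\,S_a\cap W\neq\varnothing}w_a .$$
We call $H$ *$(g,R)$-sparsely interacting* if it has such a decomposition with
$$\mu(S_a)\le g\ \text{ for all }a,\qquad \mu([n])\le Rg .$$

The load is monotone and subadditive. Given the first condition, the second always holds with $R$ equal to $n$ or to the number of terms. Three familiar classes are special cases:

- For $r$ Pauli terms with $|\theta_P|\le1$ and degree $\mathscr D$, take $g=\mathscr D+1$ and $R=r$.
- For a $k$-local Hamiltonian with total strength at most $J$ on each qubit, take $g=kJ$ and $R=n$.
- For an arbitrary Hamiltonian, use a single term and take $g=\|H\|$ and $R=O(1)$.

**Example 1.1.** Split the qubits into $\sqrt n$ hidden blocks of size $\sqrt n$. Place an unknown Pauli string on each block and on each pair of consecutive blocks. The interaction graph is that of a transverse field Ising chain, so $\mathscr D=4$. The weight and the number of terms are both of order $\sqrt n$.

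**Definition 2** (Structure learning problem). Given only $n,g,R$ and query access, output a list of Pauli strings with estimates $\tilde\theta_P$, where $\tilde\theta_P=0$ for unlisted strings. With probability at least $1-\delta$, we require $|\tilde\theta_P-\theta_P|\le\epsilon$ for all $4^n-1$ strings $P\ne I$.

Throughout, we set $\Gamma=g/\epsilon$ and assume $\Gamma\ge2$, $R\ge2$ and $\delta\le1/2$. We call $P\neq I$ *heavy* if $|\theta_P|\ge\epsilon$. For $P\ne I$, we will use two facts:
$$\theta_P\ne0\ \Longrightarrow\ \mu(\operatorname{supp}P)\le g,\qquad\qquad \sum_{P\neq I}\theta_P^2\le Rg^2. \tag{1}$$
The first holds because $\operatorname{supp}P$ must lie inside some $S_a$. For the second, the traceless parts of terms with disjoint supports are orthogonal, so the sum is at most $\sum_a w_a\mu(S_a)$. In particular, there are at most $R\Gamma^2$ heavy strings.

## III. Prior work and our contribution

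For known terms, logarithmic query complexity was obtained by Haah et al. (2021) and Gu et al. (2022). Song et al. (2026) treat open systems and allow long Hamiltonian terms, again from a known dictionary.

Work on unknown terms falls into two regimes, as Lewis et al. (2026) point out.

The first regime assumes $k=O(1)$ and achieves a cost logarithmic in $n$. It includes Bakshi et al. (2024), who use interleaved control, and the control-free protocols of Lewis et al. (2026), Arad et al. (2026) and Möbus et al. (2026). These rely on randomized local measurements, as in França et al. (2022), whose overhead is exponential in $k$.

The second regime allows any weight, but its cost is polynomial in the number of terms or in $\|H\|$ (Zhao 2024; Hu et al. 2025; Abbas et al. 2025). The closest work to ours is that of Zhou and Gong (2026), who use $\widetilde O(\|H\|^2/\epsilon^2)$ queries of exactly our kind. Their evolution times are of order $1/\|H\|$, so the system as a whole barely changes in one shot.

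Our protocol combines the advantages of both regimes. For $r$ Pauli terms with $|\theta_P|\le1$ and constant $\delta$, the control-free bounds compare as follows.

| Protocol | Terms | Queries |
|---|---|---|
| Gu et al. (2022) | known | $\widetilde O(\mathscr D^4\epsilon^{-2}\log r)$ |
| Lewis et al. (2026), Arad et al. (2026) | unknown | $e^{O(k)}\,\widetilde O(\mathscr D^2\epsilon^{-2}\log n)$ |
| Zhou and Gong (2026) | unknown | $\widetilde O(\Vert H\Vert^2\epsilon^{-2})$, up to $\widetilde O(r^2\epsilon^{-2})$ |
| This work | unknown | $\widetilde O(\mathscr D^2\epsilon^{-2}\log r)$ |

In Example 1.1 with constant $\epsilon$, the best of the earlier bounds for unknown terms is $\widetilde O(n)$. Ours is $O(\log n)$, with polynomial processing time. For constant $k$ or constant $R$, we recover the known rates up to extra logarithms.

Several ingredients are borrowed. The two types of experiment below are those of Zhou and Gong, as is the idea of bounding a flip probability through its second derivative. Chebyshev regression with commutator bounds follows Gu et al. Intersecting samples to find hidden patterns is a classical idea (see Shah and Meinshausen 2014). Conjugation by an exponential weight goes back to Combes and Thomas (1973), and Arad et al. (2016) use it for spin systems.

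What is new is the load contraction bound (Theorem 1) and its two uses. It lets us isolate terms at times of order $1/g$, when extensively many act at once. It also lets us test candidate strings of unlimited weight. We complement these with the lower bounds of Section V.

## IV. Methods

### A. Outline of our approach

1. **Shrink a window.** Intersect flip patterns that contain $x(P)$. After $O(\log R)$ intersections, the remaining set has load $\widetilde O(g)$, although it may contain many qubits.
2. **Read off the pattern.** Inside such a window, one slightly shorter evolution flips exactly $x(P)$ with probability $\widetilde\Omega(\Gamma^{-2})$.
3. **Form candidates.** We do not know which shots to intersect, so we try all choices. We repeat this for $z(P)$ and pair the results.
4. **Estimate coefficients.** One further dataset tests all candidates, at a cost logarithmic in their number.

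### B. Inferring the Flip Patterns

For a time scale $\tau\le1/(4g)$, let $L(\tau)$ be the least integer $L\ge3$ with $L^32^{-L}\le(\epsilon\tau)^2$. Then $L(\tau)=O(\log\frac1{\epsilon\tau})$. Define
$$p(\tau)=(\epsilon\tau)^2/L(\tau)^3 .$$
For any $L$, let $\xi_\ell=\cos\frac{(2\ell-1)\pi}{2L}$, with $\ell\in[L]$, be the Chebyshev nodes.

**Definition 3** (Flip shot). A *flip shot at scale $\tau$* prepares a uniformly random computational basis state and evolves it for time $\tau|\xi_\ell|$, with $\ell$ uniform in $[L(\tau)]$. It measures in the computational basis and returns the set $F$ of qubits that changed.

**Theorem 1** (Load contraction). *Evolve any computational basis state for time $t$, measure in that basis, and let $F$ be the set of flipped qubits. For every $W\subseteq[n]$,*
$$\mathbb E\,\exp\!\big(\mu(W\cap F)/g\big)\le\exp\!\big(2|t|\,\mu(W)\big).$$

*Proof.* See Appendix B. ∎

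Thus one intersection multiplies the load by about $2g|t|$ at most. Since the tail is exponential, conditioning on an event of probability $p$ adds only about $g\ln(1/p)$. We will condition on the event in the next lemma.

**Lemma 1** (Heavy terms appear). *Let $P$ be heavy with $A=x(P)\ne\varnothing$. If $W\supseteq A$ and $4\tau\max\{g,\mu(W)\}\le1$, a flip shot at scale $\tau$ satisfies $\Pr[F\cap W=A]\ge p(\tau)$.*

*Proof.* See Appendix C. ∎

Fix a parameter $\kappa\ge2$, the factor by which each intersection shrinks the load. Set
$$\tau_1=\frac1{2\kappa g},\quad p_1=p(\tau_1),\quad G=g\Big(1+2\ln\frac2{p_1}\Big),\quad \tau_2=\frac1{4G},\quad p_2=p(\tau_2),$$
$$m=\lceil\log_\kappa R\rceil,\qquad\lambda=\ln(8R\Gamma^2/\delta).$$

**Algorithm 1** (Intersection sieve).

1. Take $N_1=\lceil16(m+\lambda)/p_1\rceil$ flip shots $F_i$ at scale $\tau_1$.
2. Take $N_2=\lceil\lambda/p_2\rceil$ flip shots $F'_j$ at scale $\tau_2$.
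3. Return $\varnothing$ and all sets $F_{i_1}\cap\dots\cap F_{i_m}\cap F'_j$ with $i_1<\dots<i_m$.

**Theorem 2** (Pattern recovery). *Algorithm 1 returns at most $M=1+N_2e^{\lambda}(47/p_1)^m$ sets. Except with probability $\delta/4$, they include $x(P)$ for every heavy $P$.*

*Proof.* See Appendix C. ∎

Conjugating every qubit by a Hadamard gate preserves loads and exchanges $x(P)$ with $z(P)$. The same algorithm, run in the $\sigma_x$ basis, therefore finds the sets $z(P)$.

### C. Recovering Hamiltonian Coefficients

Most candidates are false, and a false candidate may overlap arbitrarily many terms. Commutator bounds do not control the bias of derivative estimation for such a string. However, Theorem 1 shows that its entire signal is exponentially small in its load. A single estimator is therefore accurate for every string.

**Lemma 2** (Estimating arbitrary strings). *There is a randomized query, with evolution time at most $1/g$, with the following property. For every $P\ne I$, its record determines in time $O(n)$ a number $e_P$ with*
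$$|e_P|=O(g\log^3\Gamma),\qquad|\mathbb E\,e_P-\theta_P|\le\epsilon/8 .$$
*The distribution of the query does not depend on $P$.*

*Proof.* See Appendix D. ∎

**Algorithm 2** (Structure learning).

1. Run Algorithm 1 in the $\sigma_z$ and $\sigma_x$ bases. The candidates are the strings $P\ne I$ with $x(P)$ in the first list and $z(P)$ in the second.
2. Make $N_3=\Theta(\Gamma^2\log^6\Gamma\,\log(M/\delta))$ queries from Lemma 2.
3. For each candidate, let $\tilde\theta_P$ be the average of $e_P$. Output those with $|\tilde\theta_P|>\epsilon/2$.

**Theorem 3** (Structure learning with unitary dynamics). *For every $(g,R)$-sparsely interacting Hamiltonian and every $\kappa\ge2$, Algorithm 2 solves the structure learning problem with*
$$O\!\left(\kappa^2\,\Gamma^2\,\log(R/\delta)\,\log^7(\kappa\Gamma)\right)$$
*nonadaptive queries, each of duration at most $1/g$. Its classical processing time is*
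$$n\cdot\operatorname{poly}(\kappa\Gamma/\delta)\cdot R^{O(1+\log_\kappa\Gamma)} .$$

*Proof.* By Theorem 2, all heavy strings are candidates, except with probability $\delta/2$. There are at most $M^2$ candidates, and they are independent of the queries in step 2. By Lemma 2 and Hoeffding's inequality, all their averages have error at most $\epsilon/4$, except with probability $\delta/2$. A discarded candidate then has $|\theta_P|\le3\epsilon/4$, and a noncandidate has $|\theta_P|<\epsilon$. This proves correctness. Every reported string also has $|\theta_P|>\epsilon/4$, so no false term is reported.

For the costs, $1/p_1=O(\kappa^2\Gamma^2\log^3\kappa\Gamma)$ and $G=O(g\log\kappa\Gamma)$, so $1/p_2=O(\Gamma^2\log^5\kappa\Gamma)$. Since $R\le\kappa^m$, we have $M=\delta^{-O(1)}(\kappa\Gamma)^{O(m)}$, and hence $\log(M/\delta)=O(\log(R/\delta)\log\kappa\Gamma)$. This bounds $2N_1+2N_2+N_3$ as claimed. The processing time is $n\cdot\operatorname{poly}(M,N_1,N_3)$, and $(\kappa\Gamma)^m\le\kappa\Gamma\,R^{1+\log_\kappa\Gamma}$. ∎

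Taking $\kappa=2$ or $\kappa=2\Gamma^{\gamma/2}$ answers the question in the introduction.

**Corollary 3.1.** *Let $H$ consist of at most $r$ unknown Pauli terms of arbitrary weight, with $|\theta_P|\le1$ and degree at most $\mathscr D$. Its structure and coefficients can be learned with*
$$O\!\left(\frac{\mathscr D^2\log(r/\delta)\operatorname{polylog}(\mathscr D/\epsilon)}{\epsilon^2}\right)$$
*queries and processing time $n\,\delta^{-O(1)}r^{O(\log(\mathscr D/\epsilon))}$. For any $0<\gamma\le1$, increasing the number of queries by a factor $(\mathscr D/\epsilon)^\gamma$ gives processing time $n\,(r\mathscr D/\epsilon\delta)^{O(1/\gamma)}$.*

## V. Lower Bounds and Discussion

We first show that, for $\kappa=2$, the query complexity is optimal in $g,R,\epsilon,\delta$ jointly, up to $\operatorname{polylog}\Gamma$. Related limits on control-free learning, for total evolution time, appear in Dutkiewicz et al. (2024) and Zhou and Gong (2026).

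**Theorem 4** (Query lower bound). *Let $\Gamma\ge8$ and let $R$ be an integer. Any protocol for the structure learning problem on $n\ge R$ qubits needs at least $\frac{\Gamma^2}{128}\ln\frac R{8\delta}$ queries, even with adaptivity and unlimited evolution times.*

*Proof.* See Appendix E. ∎

We next ask whether the trade-off with processing time is an artifact of the sieve. We use the statistical query model of Feldman et al. (2017). A *statistical query* specifies a distribution over black box experiments, and a $[0,1]$-valued function of the setting and the outcome. If this function has mean $v$, the oracle $\mathrm{VSTAT}(N)$ may return any number within
$$\max\{1/N,\sqrt{v(1-v)/N}\}$$
of $v$. Here $N$ stands for the number of shots, and the number of statistical queries stands for processing time.

**Theorem 5** (Statistical query trade-off).

*(a) Let $q\ge1$ be an integer, $k=\lceil18(q+2)\ln n\rceil$, and $2k^2/n\le\epsilon^2\le1$. Consider the task of distinguishing*
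$$H_0=\sum_{j=1}^n\big(\sigma_x^{(j)}+\sigma_y^{(j)}+\sigma_z^{(j)}\big)\qquad\text{from}\qquad H_0+\epsilon P,$$
*where $P$ is an unknown string of weight $k$, using evolution times $t\le1/10$. If $1\le N\le\epsilon^{-2-2/q}/1024$, success with probability $2/3$ requires at least $\epsilon^8(n\epsilon^2/k^2)^{q+2}$ calls to $\mathrm{VSTAT}(N)$.*

*(b) For $\kappa\ge16$, the structure learning problem can be solved with $n^{O(1+\log_\kappa\Gamma)}\operatorname{poly}(\kappa\Gamma)$ calls to $\mathrm{VSTAT}(N)$, where $N=\kappa^2\Gamma^2\operatorname{polylog}(\kappa\Gamma)$. All evolution times are at most $1/(32g)$.*

*Proof.* See Appendix F. ∎

The instances in (a) have $\mathscr D,g=O(q\log n)$. Fix $q$ and take, for example, $\epsilon=e^{-\sqrt{\ln n}}$. At $N=\epsilon^{-2-2/q}/1024$, part (a) requires $n^{q+2-o(1)}$ calls. Part (b), with error $\epsilon/3$ and $\kappa=\epsilon^{-1/(2q)}$, uses $n^{O(q)}$ calls. In this model, an excess exponent $\gamma$ therefore costs $n^{\Theta(1/\gamma)}$. This is a bound for a restricted class of algorithms and for short times, and not an unconditional hardness result. Chen et al. (2025) study computational gaps for learning from states.

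**Remark** (Gibbs states). With known terms, Gu et al. obtain similar guarantees from dynamics and from Gibbs states. Theorem 3 has no Gibbs counterpart, by a standard example (cf. Huang et al. 2021). Let $H=P$ be a uniformly random string of weight $n$, with Gibbs state $(I-P\tanh\beta)/2^n$. Single-qubit Pauli measurements give uniform outcomes at every temperature, unless all $n$ bases match $P$. Hence $N$ copies identify $P$ with probability at most $(N+1)3^{-n}$.

## VI. Conclusions

We have shown that sparsity of the interaction graph suffices for learning a Hamiltonian from logarithmically many black box queries. Neither the list of terms nor a bound on their weight is needed.

Theorem 4 establishes optimality in the strength $g$. It does not show that $\mathscr D^2$ is optimal when each coefficient is separately bounded by $1$, and we leave that question open. We have not optimized constants or logarithms. We have also assumed ideal preparation and measurement, and errors in either would attenuate the long parities used in Lemma 2.

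## Appendix A: Chebyshev Regression

Call a smooth function $f:\mathbb R\to\mathbb R$ *$G$-regular* if $|f^{(j)}(t)|\le(2G)^jj!$ for all $j$ and $t$. Averages of $G$-regular functions are $G$-regular.

**Lemma 3.** *Let $O$ and $\rho$ be Hermitian, with $\|O\|\le1$ and $\|\rho\|_1\le1$, and let $O$ be supported in $W$. If $G\ge\max\{g,\mu(W)\}$, then $f(t)=\operatorname{Tr}(O\,U(t)\rho\,U(t)^\dagger)$ is $G$-regular.*

*Proof.* The $j$th derivative is bounded by the norm of
$$\sum_{a_1,\dots,a_j}[h_{a_j},\dots,[h_{a_1},O]\dots].$$
A summand vanishes unless each $S_{a_i}$ meets $W\cup S_{a_1}\cup\dots\cup S_{a_{i-1}}$. That set has load at most $iG$. Each summand has norm at most $2^jw_{a_1}\cdots w_{a_j}$. Summing over $a_j,\dots,a_1$ in turn gives $(2G)^jj!$. ∎

Let $T_j$ be the Chebyshev polynomials. For $d\in\{1,2\}$ define the weights
$$\omega^{(d)}_\ell=2\sum_{j=1}^{L-1}T_j^{(d)}(0)\,T_j(\xi_\ell).$$

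**Lemma 4.** *We have $|\omega_\ell^{(d)}|\le L^{d+1}$. If $f$ is $G$-regular, $L\ge3$ and $\tau\le1/(4G)$, then for uniform $\ell\in[L]$,*
$$\Big|\tau^df^{(d)}(0)-\mathbb E_\ell\,\omega^{(d)}_\ell f(\tau\xi_\ell)\Big|\le L^{d+1}2^{-L}.$$

*Proof.* The first claim follows from $|T_j^{(d)}(0)|\le j^d$. Let $\tilde f$ be the Taylor polynomial of $f$ of degree $L-1$, so that $|f-\tilde f|\le(2G\tau)^L\le2^{-L}$ on $[-\tau,\tau]$. Write $\tilde f(\tau\xi)=\sum_{j<L}b_jT_j(\xi)$. Discrete orthogonality gives $b_j=2\,\mathbb E_\ell\,\tilde f(\tau\xi_\ell)T_j(\xi_\ell)$ for $j\ge1$. Therefore
$$\tau^df^{(d)}(0)=\tau^d\tilde f^{(d)}(0)=\mathbb E_\ell\,\omega_\ell^{(d)}\tilde f(\tau\xi_\ell).$$
Replacing $\tilde f$ by $f$ changes the right side by at most $L^{d+1}2^{-L}$. ∎

## Appendix B: Proof of Theorem 1

Let $|s\rangle$ be the input, and let $B$ be the set of terms $b$ with $S_b\cap W\ne\varnothing$. For $b\in B$, let $\Pi_b$ project onto the bit strings that differ from $s$ somewhere on $S_b\cap W$. The diagonal operator
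$$K=\frac1g\sum_{b\in B}w_b\Pi_b$$
takes the value $\mu(W\cap F)/g$ on an outcome with flip set $F$. We must bound $\phi(t)=\langle\psi|e^K|\psi\rangle$, where $|\psi\rangle=U(t)|s\rangle$. Note that $\phi(0)=1$.

For any term $a$, let $K_a$ be the part of the sum with $S_b\cap S_a\neq\varnothing$. Then
$$0\le K_a\le y_a:=\frac1g\sum_{b\in B:\,S_b\cap S_a\ne\varnothing}w_b\le\frac{\mu(S_a)}g\le1 .$$
The operator $K-K_a$ commutes with $h_a$ and with $K_a$. Hence
$$e^{-K/2}[h_a,e^K]e^{-K/2}=e^{-K_a/2}[h_a,e^{K_a}]e^{-K_a/2}.$$
The spectrum of $e^{K_a}$ lies in $[1,e^{y_a}]$. Subtracting the midpoint of this interval from $e^{K_a}$ does not change the commutator. Since $\|e^{-K_a/2}\|\le1$, the right side has norm at most $w_a(e^{y_a}-1)\le2w_ay_a$.

Now $\phi'=i\sum_a\langle\psi|[h_a,e^K]|\psi\rangle$ and $\|e^{K/2}\psi\|^2=\phi$. It follows that
$$|\phi'|\le2\phi\sum_aw_ay_a=\frac{2\phi}g\sum_{b\in B}w_b\,\mu(S_b)\le2\mu(W)\,\phi .$$
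Grönwall's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 2

Expand $U(t)=\sum_Eu_E(t)E$ in Pauli strings. The part of $U(t)$ that flips exactly the set $A$ is $\sum_{x(E)=A}u_E(t)E$. Taking its normalized Frobenius norm shows that, for a uniformly random input,
$$\Pr[F=A]=\sum_{E:\,x(E)=A}|u_E(t)|^2. \tag{2}$$
This is even in $t$, because $u_E(-t)=\overline{u_E(t)}$.

*Proof of Lemma 1.* Let $f(t)=\Pr[F\cap W=A]$ at time $t$. It is an average of expectations of projectors supported in $W$, so Lemma 3 applies with $G=\max\{g,\mu(W)\}$. For $E\neq I$, we have $u_E(t)=-it\theta_E+O(t^2)$. Since $A\neq\varnothing$, Eq. (2) gives
$$f''(0)=2\sum_{E:\,x(E)\cap W=A}\theta_E^2\ge2\epsilon^2 .$$
The function $f$ is even and nonnegative. Lemma 4 with $L=L(\tau)$ therefore yields
$$2(\epsilon\tau)^2\le L^3\,\mathbb E_\ell f(\tau|\xi_\ell|)+L^32^{-L}.$$
The last term is at most $(\epsilon\tau)^2$, so $\mathbb E_\ell f(\tau|\xi_\ell|)\ge p(\tau)$. ∎

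*Proof of Theorem 2.* Since $N_1\le17(m+\lambda)/p_1$,
$$\binom{N_1}m\le\Big(\frac{17e}{p_1}\Big)^m\Big(1+\frac\lambda m\Big)^m\le\Big(\frac{47}{p_1}\Big)^me^\lambda .$$
This bounds the size of the list.

Fix a heavy $P$ with $A=x(P)\neq\varnothing$; the empty set is always listed. For the analysis only, scan $F_1,F_2,\dots$ while maintaining a window $W\supseteq A$, initially $[n]$. Call the next shot $F$ *useful* if
$$A\subseteq F\qquad\text{and}\qquad\mu(W\cap F)\le\mu(W)/\kappa+g\ln(2/p_1).$$
When a shot is useful, replace $W$ by $W\cap F$.

By Eq. (1), $\mu(A)\le g$. Lemma 1, with window $A$, shows that the first condition holds with probability at least $p_1$. The current $W$ depends only on earlier shots, and $2g\tau_1=1/\kappa$. By Theorem 1 and Markov's inequality, the second condition fails with probability at most $p_1/2$. Each shot is therefore useful with conditional probability at least $p_1/2$.

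The number of useful shots thus dominates a binomial variable with mean at least $8(m+\lambda)$. By the Chernoff bound, it reaches $m$ except with probability $e^{-\lambda}$. After the $m$th useful shot, $W$ is an intersection of $m$ distinct shots, it contains $A$, and
$$\mu(W)\le\kappa^{-m}Rg+\frac{g\ln(2/p_1)}{1-1/\kappa}\le G .$$

The shots $F'_j$ are independent of this window. By Lemma 1, each satisfies $W\cap F'_j=A$ with probability at least $p_2$. At least one does so, except with probability $e^{-\lambda}$. A union bound over the heavy strings gives total failure probability at most $2e^{-\lambda}R\Gamma^2=\delta/4$. ∎

## Appendix D: Proof of Lemma 2

Let $L$ be the least integer $L\ge3$ with $256\,\Gamma L^32^{-L}\le1$, and set $\tau=1/(64gL)$. Then $L=O(\log\Gamma)$.

**The query.** We use the cross-basis experiment of Zhou and Gong (2026). For each qubit, choose $\mathsf c_j\in\{\sigma_x,\sigma_y,\sigma_z\}$ uniformly. Let $\mathsf a_j,\mathsf b_j$ be the other two Paulis, ordered so that $\mathsf a_j\mathsf b_j=i\mathsf c_j$. Choose $\ell\in[L]$ uniformly and put $t=\tau\xi_\ell$.

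If $t\ge0$, prepare a uniformly random eigenstate of the $\mathsf a$ basis, evolve for time $t$, and measure in the $\mathsf b$ basis. If $t<0$, exchange the two bases and evolve for time $|t|$.

**The estimator.** Given $P\ne I$, define
$$Q=\prod_{j:\,P_j\in\{\mathsf a_j,\mathsf c_j\}}\mathsf a_j,\qquad O=\prod_{j:\,P_j\in\{\mathsf b_j,\mathsf c_j\}}\mathsf b_j,\qquad\nu=|\{j:P_j=\mathsf c_j\}| .$$
Both strings are supported in $\operatorname{supp}P$, and $QO=i^\nu P$. The integer $\nu$ is odd with probability $\pi_P=(1-3^{-|\operatorname{supp}P|})/2\ge1/3$.

Let $\zeta=\pm1$ be the product of the recorded eigenvalues of $Q$ and $O$. For either sign of $t$, its mean given the bases and $t$ is
$$f(t)=2^{-n}\operatorname{Tr}\big(O\,U(t)\,Q\,U(t)^\dagger\big).$$
When $\nu$ is odd, $O$ and $Q$ anticommute, so
$$f'(0)=i\,2^{-n}\operatorname{Tr}(H[O,Q])=2\,i^{\nu-1}\theta_P .$$
We set
$$e_P=\mathbf 1[\nu\text{ odd}]\;\frac{i^{\nu-1}\,\omega^{(1)}_\ell\,\zeta}{2\pi_P\tau},$$
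which is real and satisfies $|e_P|\le96gL^3$. We claim that its bias is at most
$$L^22^{-L}/(2\tau)=32gL^32^{-L}\le\epsilon/8 .$$

**Case 1: $\mu(\operatorname{supp}P)\le16gL$.** By Lemma 3 with $\rho=Q/2^n$, the function $f$ is $16gL$-regular. The claim is then Lemma 4 with $d=1$.

**Case 2: $\mu(\operatorname{supp}P)>16gL$.** Here $\theta_P=0$ by Eq. (1), so it suffices to show $|f(t)|\le2^{-L}$ for $|t|\le\tau$.

One of $x(P)$ and $z(P)$ has load greater than $8gL$. By the Hadamard symmetry, we may assume it is $W=x(P)$. Call a string $E$ *large* if $\mu(W\cap x(E))\ge\mu(W)/2$. Equation (2), Theorem 1 and $\tau\le1/(8g)$ give
$$\sum_{E\text{ large}}|u_E(t)|^2\le\exp\Big(2\tau\mu(W)-\frac{\mu(W)}{2g}\Big)\le e^{-\mu(W)/(4g)}\le e^{-2L}.$$

Write $EP$ for the product with its phase removed. In the Pauli expansion of $f$, only the pairs $(E,EP)$ contribute, so $|f(t)|\le\sum_E|u_E||u_{EP}|$. Moreover, $W\subseteq x(E)\cup x(EP)$. By subadditivity, at least one of $E$ and $EP$ is large. Cauchy–Schwarz and $\sum_E|u_E|^2=1$ now give $|f(t)|\le2e^{-L}\le2^{-L}$, where we used $L\ge3$. ∎

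## Appendix E: Proof of Theorem 4

For uniformly random signs $s_j$, take
$$H=\sum_{j=1}^R\Big(\frac g2\,\sigma_z^{(j)}+2\epsilon s_j\,\sigma_x^{(j)}\Big).$$
This is $(g,R)$-sparsely interacting, and a successful learner recovers every sign.

The two possible single-qubit terms $h_\pm$ have the same norm $\Omega\ge g/2$, and $e^{-ih_\pm t}=\cos\Omega t-i(h_\pm/\Omega)\sin\Omega t$. These unitaries differ in norm by at most $8/\Gamma$ at all times. For any setting, the two outcome distributions of that qubit therefore satisfy
$$\sum_y\sqrt{p_+(y)p_-(y)}\ge b:=1-32/\Gamma^2 .$$

The likelihood of any history factorizes over the qubits, so the posterior on the signs remains a product. Let $\pi_j$ be the posterior probability that $s_j=+1$, and let $B_{j,i}=\sqrt{\pi_j(1-\pi_j)}$ after $i$ queries. Given the history and the next setting, the variables $B_{j,i+1}$ are independent across $j$. Bayes' rule gives $\mathbb EB_{j,i+1}\ge bB_{j,i}$, and hence $\mathbb EB_{j,i+1}^2\ge b^2B_{j,i}^2$.

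It follows that $\prod_j(1-b^{2(N-i)}B_{j,i}^2)$ is a supermartingale. Since $\max\{\pi_j,1-\pi_j\}\le1-\pi_j(1-\pi_j)$, the success probability after $N$ queries obeys
$$1-\delta\le\mathbb E\prod_j(1-B_{j,N}^2)\le(1-b^{2N}/4)^R .$$
For $\delta\le1/2$, this forces $Rb^{2N}\le8\delta$. Finally, $\ln(1/b)\le64/\Gamma^2$ when $\Gamma\ge8$. ∎

## Appendix F: Proof of Theorem 5

### Part (a)

We adapt the correlation argument of Feldman et al. (2017) for planted bicliques. The additional issues are that the learner chooses the experiment, and that the output state has an interference term of first order in $\epsilon$. Set
$$\alpha^2=32\,\epsilon^{2+2/q},\qquad\eta=k^2/(n\epsilon^2)\le1/2 .$$
Then $N\le1/(32\alpha^2)$ and $2\epsilon^2\le\alpha\le1$. Let $P$ be a uniformly random string of weight $k$, with support $S$.

**Step 1: one experiment.** Fix the input, the time $t$, the measurement bases and a function $f$. Let $D_0,D_P$ be the outcome distributions, and $v_0,v_P$ the means of $f$. Call $P$ *quiet* if
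$$|v_P-v_0|\le\alpha\sqrt{v_0}+\alpha^2 .$$
We claim that $P$ is quiet except with probability $5\eta^{q+2}/\alpha^2$.

The two output vectors differ in norm by at most $\epsilon t$, so $|\sqrt{v_P}-\sqrt{v_0}|\le\epsilon t$. Every $P$ is therefore quiet if $2\epsilon t\le\alpha$. Assume from now on that $t>\alpha/(2\epsilon)\ge\epsilon$.

Under $D_0$ the outcome bits are independent, and each value of each bit has probability at least $t^2$. Indeed, for equal input and output bases, the flip probability is $\frac23\sin^2(\sqrt3\,t)\in[t^2,\frac23]$. For different bases, both amplitudes have modulus at least $2^{-1/2}-\sqrt3\,t>\frac12$.

The function $\Delta_P=D_P/D_0-1$ depends only on the bits in $S$. Let $P'$ be another string with support $S'$, and put $J=S\cap S'$. Conditioning on the bits in $J$ and applying Cauchy–Schwarz in $L^2(D_0)$ gives
$$|\langle\Delta_P,\Delta_{P'}\rangle|\le t^{-2|J|}\,\|D_P^J-D_0^J\|_1\,\|D_{P'}^J-D_0^J\|_1, \tag{3}$$
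where the superscript denotes the marginal on $J$. Each of these norms is at most $2\epsilon t\le1$, so (3) is always at most $\epsilon^{-2|J|}$.

Call $P$ *typical* if at least $k/2$ of its letters differ from the input basis on their qubit. By Hoeffding's inequality, the fraction of atypical strings is at most $e^{-k/18}\le n^{-q-2}$.

Let $\rho$ be the input state and $P(s)=e^{iH_0s}Pe^{-iH_0s}$, which is a product operator. In the interaction picture, the output state is
$$\rho-i\epsilon\int_0^t[P(s),\rho]\,ds$$
up to an error $2\epsilon^2t^2$ in trace norm. Tracing out a qubit $j\in S\setminus J$ multiplies the integrand by $\operatorname{Tr}(\rho P_j(s))$. If $P_j$ differs from the input basis, this factor has modulus at most $2\sqrt3\,s\le\frac12$.

Suppose $P$ is typical and $|J|\le q+1\le k/4$. At least $k/4$ such factors occur, and $2^{-k/4}\le1/n\le\epsilon^2\le\epsilon t$. Hence
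$$\|D_P^J-D_0^J\|_1\le2\epsilon t\,2^{-k/4}+2\epsilon^2t^2\le4\epsilon^2t^2 .$$
Also $t^{-2}\le4\epsilon^2/\alpha^2\le\epsilon^{-2/q}$. For two typical strings with $|J|\le q+1$, the bound (3) is thus at most
$$16\,\epsilon^4t^{2-2q}\le16\,\epsilon^{2+2/q}=\alpha^2/2 .$$

Let $\mathcal B$ be the set of typical strings that are not quiet, and suppose it has probability $\beta>0$. Let $\bar\Delta$ be the average of $\operatorname{sign}(v_P-v_0)\Delta_P$ over $\mathcal B$. Then
$$\alpha\sqrt{v_0}<\langle f,\bar\Delta\rangle\le\sqrt{v_0}\,\|\bar\Delta\|,$$
so $\|\bar\Delta\|>\alpha$. For fixed $P$ and uniform $P'$, we have $\Pr[|J|=i]\le(k^2/n)^i$. Therefore
$$\alpha^2<\|\bar\Delta\|^2\le\frac{\alpha^2}2+\frac1\beta\sum_{i\ge q+2}\eta^i\le\frac{\alpha^2}2+\frac{2\eta^{q+2}}\beta .$$
This gives $\beta\le4\eta^{q+2}/\alpha^2$. Adding the atypical strings proves the claim.

**Step 2: one statistical query.** Now let the experiment be random, and let $v_0,v_P$ be the overall means. By Markov's inequality, all but a fraction $5\eta^{q+2}/\alpha^4$ of strings are quiet with probability at least $1-\alpha^2$ over the experiment. For these strings, Jensen's inequality gives
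$$d:=|v_P-v_0|\le\alpha\sqrt{v_0}+2\alpha^2 .$$
Substituting $v_0\le v_P+d$ and using $\alpha\sqrt d\le(d+\alpha^2)/2$ yields $d\le2\alpha\sqrt{v_P}+5\alpha^2$.

Apply the same argument to $1-f$. Outside a fraction $10\eta^{q+2}/\alpha^4$ of strings,
$$d\le2\alpha\sqrt{2v_P(1-v_P)}+5\alpha^2\le\max\Big\{\frac1N,\sqrt{\frac{v_P(1-v_P)}N}\Big\}.$$
For these strings, $v_0$ is a legal answer under $H_0+\epsilon P$.

**Step 3: adaptive algorithms.** Let the oracle answer $v_0$ whenever this is legal, and fix the algorithm's randomness. After $C$ calls, its run under $H_0+\epsilon P$ agrees with its run under $H_0$, except for a fraction $10C\eta^{q+2}/\alpha^4$ of strings. Success with probability $2/3$ under both hypotheses requires this quantity to be at least $1/3$. Hence $C\ge\alpha^4\eta^{-q-2}/30\ge\epsilon^8\eta^{-q-2}$. ∎

### Part (b)

If $N\ge100/u$, one call gives a *test at level $u$*, which accepts when the answer is at least $0.8u$. It accepts every event of probability at least $u$ and rejects every event of probability below $u/2$.

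For a flip shot at scale $\tau_1$, let $v(T)=\Pr[T\subseteq F]$. Consider every set $T$ of size at most $\log(1/p_1)/\log(\kappa/8)=O(1+\log_\kappa\Gamma)$, and every level $u=2^ip_1\le1$ with integer $i\ge0$. Form the window
$$W_{T,u}=\{j:\text{the test at level }u\text{ accepts the event }T\cup\{j\}\subseteq F\}.$$

Fix $A=x(P)\ne\varnothing$ with $P$ heavy. By Lemma 1, $v(A)\ge p_1$. Starting from $T=\varnothing$, add an element $j\in A$ whenever $v(T\cup\{j\})<8v(T)/\kappa$. Since $v(T)\ge p_1$ throughout, this stops within the size limit.

Let $u$ be the largest level not exceeding $\min_{j\in A}v(T\cup\{j\})$, so that $u\ge4v(T)/\kappa$. Then $W=W_{T,u}$ contains $A$. Moreover, every $j\in W$ is flipped with probability at least $2/\kappa$, conditioned on $T\subseteq F$. Jensen's inequality and Theorem 1 give
$$\frac{2\mu(W)}\kappa\le\mathbb E\big[\mu(W\cap F)\,\big|\,T\subseteq F\big]\le\frac{\mu(W)}\kappa+g\ln\frac1{p_1}.$$
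Thus $\mu(W)\le G':=\kappa g\ln(1/p_1)$.

By Lemma 1, a shot at scale $1/(4G')$ has $F\cap W=A$ with probability at least $p'=p(1/(4G'))$, and $1/p'=\kappa^2\Gamma^2\operatorname{polylog}(\kappa\Gamma)$. In each window, search for such patterns one bit at a time, keeping the prefixes that pass a test at level $p'$. At most $2/p'$ prefixes survive at each length, and those of $A$ always survive in $W$.

Repeat in the $\sigma_x$ basis and pair the two lists. For each candidate, rescale $e_P$ from Lemma 2 to $[0,1]$. One call with $N=\Omega(\Gamma^2\log^6\Gamma)$ then gives its mean to within $\epsilon/8$. The total number of calls is $n^{O(1+\log_\kappa\Gamma)}\operatorname{poly}(\kappa\Gamma)$, and all three time scales are at most $1/(32g)$. ∎
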